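# Online Learning With Minimal Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An unconstrained online learner that is told nothing about the size of its gradients cannot match the regret of one that is given a bound. We determine how much it must be told. Consider any regret bound that is linear in the Lipschitz constant, convex in the comparator norm, and no smaller than the standard parameter-free bound. We give a formula, exact up to a universal additive constant, for the number of bits of prior information needed to attain it within a constant factor. Equivalently, we find the optimal number of hyperparameter settings to run in parallel. For the standard bound itself, the answer is $\frac13\log_2(T/\log T)\pm O(1)$ bits. With a constant number of bits fewer, the regret must include a penalty exponential in a power of $T$, whatever those bits describe. We also find the optimal polynomial penalty for any fixed number of deterministic runs. The known $\|u\|^3$ for one run falls to $\|u\|^2$ for two runs and to $\|u\|^{(1+\sqrt5)/2}$ for three.

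## 1. Problem Definition and Prior Work

In each of $T$ rounds, an online learner commits to a point $w_t$ of a Hilbert space and then learns a convex loss $\ell_t$. Its regret against a comparator $u$ is
$$R_T(u)=\sum_{t=1}^T \ell_t(w_t)-\ell_t(u).$$
If the learner knows the Lipschitz constant $L_{\max}$ of the losses, it can guarantee
$$R_T(u)=O\Big(L_{\max}\big(1+\|u\|\sqrt{T\log(e+T\|u\|)}\big)\Big)\quad\text{for all }u \tag{1}$$
(McMahan and Orabona, 2014; Orabona and Pál, 2016).

Cutkosky and Boahen (2016, 2017) proved that this is impossible without prior information. Their frontier shows that a leading term $kL_{\max}\|u\|\sqrt T\log^\gamma(T\|u\|+1)$ forces a penalty exponential in $(\sqrt T/k)^{1/\gamma}$. Later work changed the form of the penalty. Cutkosky (2019) obtained $L_{\max}(\|u\|^3+\sqrt T)$, and Mhammedi and Koolen (2020) showed that the cube is optimal. Cutkosky and Mhammedi (2024) obtained $\|u\|^{1+a}+L_{\max}^{1+1/a}$ up to logarithms, again with lower bounds. Related obstructions hold in stochastic optimization (Carmon and Hinder, 2024; Attia and Koren, 2024; Khaled and Jin, 2024).

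All of these lower bounds concern a single run. In practice, one tries several settings and keeps the best, and grid search also appears in recent parameter-free stochastic methods (Zhao et al., 2026). Keeping the best of $N$ runs is the same as receiving $\log_2N$ bits about the losses in advance. This measure of information is called advice complexity in competitive analysis (see Boyar et al., 2017). The results above do not say whether one bit suffices for (1), or whether any finite number does. To our knowledge, this question has not been studied.

We prove matching lower and upper bounds. To attain regret $L_{\max}(\epsilon+\|u\|\,m(\|u\|))$ within a constant factor, the number of runs that is necessary and sufficient is of order
$$\min\{n\ge1:\ n\cdot m(\epsilon T^n)\ge T\}.$$
For (1), this is $\Theta((T/\log T)^{1/3})$.

The formula adds the amount of information as a third dimension of the Cutkosky–Boahen frontier. With $N$ runs, the optimal penalty is exponential in $(\sqrt T/(kN))^{1/\gamma}$ until $N$ reaches a threshold, where the penalty drops to a constant. For fixed $N$, we determine the exponent that replaces the cube.

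Our lower bound uses a new random loss sequence on which every algorithm succeeds with only polynomially small probability. Our algorithms tune two quantities: a radius and the length of a warm-up period.

## 2. Notation and Setup

The domain is a nonzero real Hilbert space. The horizon $T\ge16$ is known, and $\log$ is the natural logarithm. Losses are convex and Lipschitz, and each comes with a fixed choice of subgradient at every point. We write $L_t$ for the largest Lipschitz constant among $\ell_1,\dots,\ell_t$, and set $L_{\max}=L_T$.

A *list* is a finite collection of online algorithms, called *runs*, which face the same losses. It *attains* a function $b$ if, on every loss sequence, some run satisfies
$$R_T(u)\le L_{\max}\,b(\|u\|)\quad\text{for all }u.$$
A learner that receives $B$ bits, computed in any way from the entire sequence, is a list of $2^B$ runs.

The run with the least total loss has the least regret against every $u$. To show that a list attains $b$, we may therefore use a different run for each comparator.

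**Definition 1.** A *target* is a function $b(U)=\epsilon+U\,m(U)$, where $\epsilon>0$ and $m:[0,\infty)\to[0,\infty]$ is nondecreasing, with $m(0)<\infty$ and
$$m(U)\ge\sqrt{T\log(1+TU/\epsilon)}.$$
Its *tuning number* is $n(b)=\min\{n\in\mathbb N,\ n\ge1: n\,m(\epsilon T^n)\ge T\}$.

The lower bound on $m$ is, up to a constant, the coin-betting rate available when $L_{\max}$ is known. Monotonicity of $m$ holds whenever $b$ is convex. Every target satisfies
$$U\sqrt{T\log T}\le 2b(U). \tag{2}$$
Indeed, if $U\ge\epsilon T^{-3/4}$, then $m(U)\ge\frac12\sqrt{T\log T}$. Otherwise the left side is at most $\epsilon$.

Our upper bounds use deterministic runs that query one subgradient $g_t$ per round. Our lower bounds allow the runs to see each past loss in full. We construct them on $\mathbb R$, and they extend to any Hilbert space by using one coordinate. The longer proofs are collected in the appendices.

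## 3. A Frontier of Lower Bounds

### 3.1 Trade-offs in the number of bits

The adversary of Cutkosky and Boahen rewards the learner for moving outward and then presents one large gradient. Repeating this attack against many runs meets two obstacles. A run that has been hit may earn back its loss. A run that has not been hit may keep its earnings and stop taking risks. In fact, two runs defeat every adversary that uses linear losses (Proposition 11).

Our adversary presents losses $|\Lambda w-X|-X$, on which no point gains more than $X$ per round. At random times it multiplies the slope $\Lambda$ by $T^3$ while keeping $X$ fixed. A run caught by such a jump can never recover.

The adversary stops at the first unusually long stretch without a jump. To compete with the best point for that stretch, a run must take risks for an unusually large number of rounds. The jumps are memoryless, so it does not matter which rounds the run chooses.

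**Theorem 2.** For every target $b$ and every $K\ge1$, there is a distribution over loss sequences on which every randomized algorithm satisfies
$$\Pr\big[R_T(u)\le KL_{\max}b(\|u\|)\text{ for all }u\big]\le\frac{200K}{n(b)}.$$
Consequently:

1. The probability that some run in a list of $N$ satisfies this regret bound is at most $200KN/n(b)$, even if the runs share randomness and communicate.
2. Suppose an algorithm is given an arbitrary random variable $Z$ in advance and satisfies the bound with probability $\pi$. Then the mutual information between $Z$ and the losses is at least $\pi\log_2\frac{n(b)}{200K}-1$ bits.

The distribution does not depend on the algorithm or on the form of the prior information. Estimates of $L_{\max}$, estimates of $u$, and forecasts of the jumps are all subject to the same bound.

### 3.2 Trade-offs in the comparator exponent

With only a few runs, a polynomial penalty $\|u\|^p$ is more useful than an exponential one. For $p>1$, define
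$$x_1=\tfrac12,\qquad x_{j+1}=x_j+\max\{\tfrac12,\ (p-1)x_j\}. \tag{3}$$
As a function of $p$, the quantity $(p-1)x_N$ is continuous and strictly increasing from $0$ to $\infty$. Let $p_N$ be the value at which it equals $1$.

| $N$ | 1 | 2 | 3 | 4 | $N\to\infty$ |
|---|---|---|---|---|---|
| $p_N$ | $3$ | $2$ | $\frac{1+\sqrt5}{2}$ | $\frac{1+\sqrt{11/3}}{2}$ | $1+\frac{1+\log2+o(1)}{N}$ |

For the last entry, put $q=p-1$. The recursion takes $1/q+O(1)$ steps to reach $1/(2q)$, and another $(\log2)/q+O(1)$ steps to reach $1/q$.

**Theorem 3.** Fix $N\ge1$ and $1<p<p_N$. There is a $\delta>0$ such that, for all sufficiently large $T$, no list of $N$ deterministic runs attains
$$T^\delta\big((1+U)\sqrt T+U^p\big).$$

The violation occurs at a comparator of norm polynomial in $T$, so extra logarithmic factors in $T$ or $U$ do not help. The case $N=1$ gives the known cubic barrier. Theorem 10 attains the exponent $p_N$ for every $N$.

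### 3.3 Penalties that are superlinear in $L_{\max}$

Cutkosky and Mhammedi (2024) achieve the penalty $\|u\|^{1+a}+L_{\max}^{1+a'}$, up to logarithms, with one run when $aa'=1$. Any improvement of their exponents requires polynomially many runs.

**Proposition 4.** Fix $\gamma\in[\frac12,1]$, $K\ge1$, $c\ge0$, and $a,a'>0$ with $aa'<1$. Suppose a list guarantees that its best run has regret at most
$$KL_{\max}\|u\|\sqrt T\log^\gamma\!\big(T(1+\|u\|)(1+L_{\max})\big)+T^c\big(1+\|u\|^{1+a}+L_{\max}^{1+a'}\big).$$
Then it has $\Omega\big((\sqrt T/\log^\gamma T)^{1/(1+\gamma)}\big)$ runs.

By Corollary 9 below, this order of runs is enough to reduce the penalty all the way to $O(L_{\max})$.

## 4. Regret Analysis with a Radius or a Warm-up

Our lists are built from one algorithm with standard components. It learns a magnitude $z$ and a direction $v$ separately (Cutkosky and Orabona, 2018). The magnitude follows a multiplicative update like that of Cesa-Bianchi, Mansour and Stoltz (2007), and the direction follows gradient descent (Zinkevich, 2003). Below, $\Pi$ denotes projection onto the unit ball.

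> **Algorithm** $\mathrm{Bet}(\tau,r,z_0,D)$, with $0\le\tau\le T$, $r\ge1$ and $0<z_0\le D\le\infty$.
>
> **Warm-up.** Play $0$ for $\tau$ rounds. Let $L$ be the largest subgradient norm seen, or $0$ if $\tau=0$. Set $(z,v)\gets(z_0,0)$.
>
> **Each later round.** Play $w_t=zv$ and receive $g_t$.
>
> - If $\|g_t\|>2L$, *reset*: set $L\gets\|g_t\|$ and $(z,v)\gets(z_0,0)$.
> - Otherwise, if $L>0$, set
> $$(z,v)\gets\Big(\min\Big\{D,\ z\Big(1-\frac{g_t\cdot v}{4rL}\Big)\Big\},\ \ \Pi\Big(v-\frac{g_t}{2L\sqrt T}\Big)\Big).$$

The algorithm is scale-free and uses a constant number of vector operations per round. We analyze it with the divergence
$$\Delta(U,z)=U\log(U/z)-U+z\ge0.$$

**Lemma 5.** Let $U=\|u\|\le D$. The regret of $\mathrm{Bet}(\tau,r,z_0,D)$ over the rounds after the warm-up is at most
$$L_{\max}\Big(8r\Delta(U,z_0)+\frac{2UT}{r}+4U\sqrt T+P\Big),$$
where $P=4D$. If the warm-up ends with $L\ge L_{\max}/(2r)$, we may instead take $P=6U$.

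The term $P$ is the cost of the resets, and there are two ways to control it. The first is to impose a radius, as proposed by Cutkosky (2019). The next proposition is a version of his result with the logarithmic factor that we need.

**Proposition 6.** For $0<D<\infty$, let $\mathrm{Cap}(D)=\mathrm{Bet}(0,\sqrt{T/\log T},D/T,D)$. For $U=\|u\|\le D$, it satisfies
$$R_T(u)\le L_{\max}\big(14U\sqrt{T\log T}+6D\big).$$

*Proof.* Apply Lemma 5 with $\Delta(U,D/T)\le U\log T+D/T$, and note that $8r/T\le2$. ∎

The second way is to wait until the scale of the losses is roughly known. Waiting is cheap for as long as the observed subgradients are much smaller than $L_{\max}$.

**Proposition 7.** For an integer $1\le r\le T$, let $\mathrm{Wait}(r)$ be the list of runs $\mathrm{Bet}(\lceil iT/r\rceil,r,\epsilon,\infty)$, $i=1,\dots,r$. On every sequence, one of these runs satisfies
$$R_T(u)\le L_{\max}U\Big(8r\log\frac U\epsilon+\frac{4T}r+6\sqrt T\Big)\quad\text{whenever }U=\|u\|\ge\epsilon.$$

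*Proof.* Let $t^*$ be the first round whose subgradient at $0$ has norm at least $L_{\max}/(2r)$, or let $t^*=T$ if there is none. Take the run with the shortest warm-up that includes $t^*$.

Each round before $t^*$ contributes at most $UL_{\max}/(2r)$ to its regret. At most $T/r+1$ warm-up rounds remain, and each contributes at most $UL_{\max}$.

Either the warm-up occupies all $T$ rounds, or Lemma 5 applies with $P=6U$. Add the contributions, using $\Delta(U,\epsilon)\le U\log(U/\epsilon)$ and $7\le2\sqrt T$. ∎

Larger comparators require more radii. They also allow more regret per unit of norm, so they require fewer warm-up lengths. The tuning number is the point at which these two costs balance.

## 5. Optimal Algorithms

**Theorem 8.** Let $b$ be a target and let $n=n(b)$. Form a list from

- $\mathrm{Cap}(\epsilon T^{j/2})$ for $j=0,\dots,2n$, and
- $\mathrm{Wait}(r)$ for every $r\in\{1,2,4,\dots\}$ with $r\le n$.

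This list has at most $4n$ runs and attains $34b$.

*Proof.* Since $m(\epsilon T^j)\ge\sqrt T$ for $j\ge0$, we have $n\le T$. The number of runs is at most $(2n+1)+(2n-1)$. Fix $u$ and put $U=\|u\|$.

Suppose first that $U\le\epsilon T^n$, and take the smallest listed radius $D\ge U$. Either $D=\epsilon$, or $U>\epsilon$ and $D\le U\sqrt T\le Um(U)$. In both cases $D\le b(U)$. Proposition 6 and (2) give regret at most $34L_{\max}b(U)$.

Now suppose that $U>\epsilon T^n$, so that $m(U)\ge T/n$. If $m(U)\ge T$, use $\mathrm{Wait}(1)$. It always plays $0$ and has regret at most $L_{\max}UT$.

Otherwise, choose the power of two with $r\le T/m(U)<2r$. Then $1\le r\le n$, and Definition 1 gives
$$r\log\frac U\epsilon\le\frac{T\log(U/\epsilon)}{m(U)}\le m(U),\qquad \frac Tr<2m(U),\qquad \sqrt T\le m(U).$$
Proposition 7 bounds the regret by $22L_{\max}Um(U)$. ∎

Together, Theorems 2 and 8 give our main result. **For every target $b$, attaining $34b$ takes $\log_2n(b)\pm O(1)$ bits of prior information.** The additive constant does not depend on $b$, $T$ or the dimension.

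We now evaluate this formula on the family studied by Cutkosky and Boahen.

**Corollary 9.** Let $k\ge1$, $\gamma\in[\frac12,1]$, $\epsilon\ge1$ and $b(U)=\epsilon+kU\sqrt T\log^\gamma(e+TU)$. Put
$$N^*=\Big(\frac{\sqrt T}{k\log^\gamma T}\Big)^{\frac1{1+\gamma}},\qquad \nu=\min\Big\{N^*,\ \frac{\sqrt T}{k\log^\gamma\epsilon}\Big\},$$
with $\nu=N^*$ when $\epsilon=1$. Then $4\lceil\nu\rceil$ runs attain $34b$. For any $K\ge1$, attaining $Kb$ requires at least $\nu/(800K)$ runs.

*Proof.* The function $b$ is a target. Let $M_n=\max\{\log\epsilon,\ n\log T\}$, so that $M_n\le\log(e+\epsilon T^{n+1})\le4M_n$. The inequality $n\,m(\epsilon T^n)\ge T$ follows from $nM_n^\gamma\ge\sqrt T/k$, and it implies $nM_n^\gamma\ge\sqrt T/(4k)$. Hence $\nu/4\le n(b)\le\lceil\nu\rceil$. Apply Theorems 2 and 8. ∎

Fix $K\ge34$. For $4\le N<N^*/(800K)$, the least penalty that $N$ runs can achieve is therefore
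$$\epsilon=\exp\Big(\Theta\Big(\big(\tfrac{\sqrt T}{kN}\big)^{1/\gamma}\Big)\Big).$$
At the top of this range the penalty is still $T^{\Theta(N^*)}$. A constant number of further bits reduces it to $\epsilon=1$. Taking $k=1$ and $\gamma=\frac12$ gives the threshold $N^*=(T/\log T)^{1/3}$ for (1).

For fixed $k$ and $\gamma$, this threshold does not depend on knowing $T$. Concatenate the lists for horizons $16,32,64,\dots$, and pad a sequence with zero losses up to the next such horizon. The list sizes grow geometrically, so the first $O(N^*)$ runs suffice at each horizon.

The formula also covers a user who cares only about $\|u\|\le D$, for some $D\ge1$. Take $\epsilon=1$ and set $m(U)=\infty$ for $U>D$. The tuning number becomes
$$\Theta\big(1+\min\{\log D/\log T,\ N^*\}\big).$$
Thus, until its size reaches $N^*$, a geometric grid of radii is within a constant factor of the shortest possible list.

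For a fixed number of runs, the right radii come from iterating the regret bound itself.

**Theorem 10.** Let $p=p_N$ and $b(U)=\sqrt T+U\sqrt{T\log T}+U^p$. Set $D_0=0$ and $D_{j+1}=b(D_j)$. The $N$ runs $\mathrm{Cap}(D_1),\dots,\mathrm{Cap}(D_N)$ attain $20b$.

*Proof.* If $D_{j-1}\le U\le D_j$ with $j\le N$, then $D_j\le b(U)$. Proposition 6 gives regret at most $20L_{\max}b(U)$.

We have $D_1=\sqrt T$ and $D_{j+1}\ge D_j\max\{\sqrt T,D_j^{p-1}\}$, so $D_j\ge T^{x_j}$ by (3). For $U>D_N$, it follows that $U^{p-1}\ge T$. The first run then satisfies
$$R_T(u)\le R_T(0)+L_{\max}UT\le L_{\max}(6\sqrt T+U^p).\qquad∎$$

In particular, the better of the two runs with radii $D_1=\sqrt T$ and $D_2=\Theta(T\sqrt{\log T})$ has regret $\tilde O\big(L_{\max}((1+\|u\|)\sqrt T+\|u\|^2)\big)$.

## 6. Easier and Harder Settings

Theorem 2 relies on nonlinear losses and on their order. We examine each feature in turn, and then consider a stronger guarantee.

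**Proposition 11.** If the losses are linear, two runs attain $6b$ for any target $b$.

Linear and convex losses therefore need very different amounts of prior information. The usual reduction between them does not apply to lists, because different runs see different linearizations.

**Proposition 12.** Suppose $T$ arbitrary convex losses arrive in uniformly random order. For each $\delta\in(0,1)$ there are two runs such that, with probability at least $1-\delta$, one of them satisfies
$$R_T(u)=O\Big(L_{\max}\Big(1+\|u\|\sqrt T\log\frac{e+T\|u\|}{\delta}\Big)\Big)\quad\text{for all }u.$$
For fixed $\delta<1/3$ and large $T$, no single randomized run has this guarantee.

In adversarial order, the same rate needs $\Theta(T^{1/4}/\sqrt{\log T})$ runs, by Corollary 9.

The amount of information grows exponentially if the same run must be good at every round.

**Theorem 13.** Let $b(U)=1+U\sqrt{T\log(e+TU)}$ and fix $K\ge20$. To guarantee
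$$R_t(u)\le KL_t\,b(\|u\|)\quad\text{for all }t\le T\text{ and all }u,$$
$\Theta(\sqrt{T/\log T})$ bits of prior information are necessary and sufficient.

## 7. Conclusions

The tuning number determines, to within a constant number of bits, the prior information needed for any target. That amount is finite even though neither $L_{\max}$ nor $\|u\|$ is bounded. For the standard parameter-free rate it grows with $T$, so no fixed set of hyperparameter settings removes the exponential penalty. A fixed set does improve the polynomial penalty, and we have found the exact exponent for each size.

Three questions remain open:

- Definition 1 excludes rates below that of coin betting, such as $\|u\|\sqrt T$ on a bounded range of comparators. How many runs do these need?
- Proposition 4 treats the principal known family of bounds that are superlinear in $L_{\max}$. Is there a formula for all such bounds?
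- The exponents $p_N$ are for deterministic runs with a known horizon. What are they when the horizon is unknown?

## Appendix A. Lower Bound Proofs

The attack with one jump is due to Cutkosky and Boahen. Carmon and Hinder (2024) used absolute-value losses with one rare steep loss. The new ingredients here are the cascade of scales with equal gains and the stopping rule.

**Lemma 14.** Let $s\ge2$ be an integer and let $\mu\ge8$ satisfy $8s\mu\le T$. Given $U_1,\Lambda_1>0$, put
$$U_j=U_1T^{-3(j-1)},\qquad \Lambda_j=\Lambda_1T^{3(j-1)}.$$
There is a distribution over loss sequences, each having $L_{\max}=\Lambda_J$ for some $J\le s$, on which every randomized algorithm satisfies
$$\Pr\big[R_T(U_J)\le\mu U_J\Lambda_J\big]\le 10/s.$$

*Proof.* Let $X=U_j\Lambda_j$, which does not depend on $j$. Put $\theta=1-1/\mu$, and let $h\ge1$ be the largest integer with $\theta^h\ge1/s$.

**The losses.** Let $\xi_1,\xi_2,\dots$ be independent bits, each equal to $1$ with probability $1/\mu$. Call round $t$ a *jump* if $\xi_t=1$ and *calm* otherwise. Its *level* is $j_t=1+\xi_1+\dots+\xi_t$, and $j_0=1$. Let $\sigma$ be the first time at which $h$ consecutive calm rounds have been completed, and put $J=j_\sigma$. Define
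$$\ell_t(w)=\begin{cases}|\Lambda_{j_t}w-X|-X&\text{if }t\le\sigma\text{ is calm},\\ \Lambda_{j_t}|w|&\text{if }t\le\sigma\text{ is a jump},\\ 0&\text{if }t>\sigma.\end{cases}$$
Our distribution is this process conditioned on $\mathcal E=\{\sigma\le T,\ J\le s\}$. On $\mathcal E$ we have $L_{\max}=\Lambda_J$. Until the last step, probabilities refer to the unconditioned process.

**The event $\mathcal E$ has probability above $1/2$.** Let $Y_j$ be the number of calm rounds at level $j$ in the infinite bit sequence. These variables are independent, with $\Pr[Y_j\ge h]=\theta^h\ge1/s$ and $\mathbb E[Y_j+1]=\mu$.

The event $\mathcal E$ holds if $\max_{j\le s}Y_j\ge h$ and $\sum_{j\le s}(Y_j+1)\le T$. By independence and Markov's inequality,
$$\Pr[\mathcal E]\ge1-e^{-1}-\tfrac18>\tfrac12.$$

**The comparator.** Assume $\mathcal E$, and call $-\ell_t(w)/X$ the *gain* of $w$ in round $t$. The point $U_J$ gains $1$ in each of the $h$ calm rounds at level $J$. Its gain in earlier calm rounds is nonnegative. In the jump to level $j\le J$ it loses $T^{-3(J-j)}$, and these losses sum to at most $2$.

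Let $\Gamma$ be the algorithm's total gain. Then $R_T(U_J)\le\mu X$ implies
$$\Gamma\ge h-2-\mu. \tag{4}$$

**The algorithm.** Call a round $t\le\min\{\sigma,T\}$ *exposed* if $\Lambda_{j_{t-1}}|w_t|\ge X/T$. The gains satisfy the following bounds:

- A calm round gains at most $\min\{1,\Lambda_{j_t}|w_t|/X\}$, which is at most $1/T$ if the round is unexposed.
- A jump gains at most $0$, and at most $-T^2$ if it is exposed.

An exposed jump would give $\Gamma\le T-T^2$, contradicting (4). Also, $\Gamma$ is at most one plus the number of exposed rounds. So (4) requires at least $h-\mu-3$ exposed rounds, none of which is a jump.

**The probability of success.** Let $F_t$ count the exposed rounds up to time $t$. Whether round $t$ is exposed is determined by $\xi_1,\dots,\xi_{t-1}$ and the algorithm's random seed. Hence
$$\theta^{-F_t}\,\mathbf 1\{\text{no exposed jump up to time }t\}$$
is a martingale with mean $1$. By Markov's inequality, the probability that $\mathcal E$ and (4) both hold is at most
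$$\theta^{h-\mu-3}=\theta^{h+1}\theta^{-\mu-4}\le\frac1s\Big(\frac87\Big)^{12}<\frac5s.$$
Here we used that $(1-1/\mu)^{-\mu-4}$ decreases in $\mu$. Dividing by $\Pr[\mathcal E]$ proves the lemma. ∎

**Proof of Theorem 2.** Write $n=n(b)$. We may assume $n>200K$, since otherwise the claims are trivial. Put
$$M=\frac T{n-1},\qquad \mu=2KM,\qquad s=\Big\lfloor\frac{n-1}{16K}\Big\rfloor\ge\frac n{20K}.$$
Minimality of $n$ gives $M>m(\epsilon T^{n-1})\ge4$. Thus $\mu\ge8$, $s\ge2$ and $8s\mu\le T$.

Apply Lemma 14 with $U_1=\epsilon T^{3(s-1)}$ and $\Lambda_1=1$. For $j\le s$ we have $\epsilon\le U_j\le\epsilon T^{n-1}$, so
$$Kb(U_j)\le KU_j(1+M)\le\mu U_j.$$
The success probability is therefore at most $10/s\le200K/n$.

Each run of a list can simulate the others, so it is itself a randomized algorithm. Claim 1 follows by a union bound.

For claim 2, replace $Z$ by an independent copy. The success probability becomes some $\pi'\le200K/n$. Data processing for relative entropy gives
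$$I(Z;\ell_1,\dots,\ell_T)\ge\pi\log_2\frac\pi{\pi'}+(1-\pi)\log_2\frac{1-\pi}{1-\pi'}\ge\pi\log_2\frac1{\pi'}-1.\qquad∎$$

**Proof of Proposition 4.** Choose $\kappa\in(a,1/a')$. Then choose a constant $A\ge3$ large enough that
$$c+aA\le\kappa A,\qquad c+a'(\kappa A+3)\le A-3.$$
In Lemma 14, take $U_1=T^{As}$ and $\Lambda_1=T^{\kappa As}$. For $j\le s$,
$$T^{(A-3)s}\le U_j\le T^{As},\qquad T^{\kappa As}\le\Lambda_j\le T^{(\kappa A+3)s}.$$
It follows that each of $T^c$, $T^cU_j^{1+a}$ and $T^c\Lambda_j^{1+a'}$ is at most $U_j\Lambda_j$.

At $(\|u\|,L_{\max})=(U_j,\Lambda_j)$, the proposed bound is thus at most $\mu U_j\Lambda_j$, where $\mu=C\sqrt T(s\log T)^\gamma$ and $C\ge8$ depends only on the fixed constants. Take the largest $s$ with $8s\mu\le T$. It has the order claimed, and a union bound shows that the list needs at least $s/10$ runs. ∎

To obtain exact exponents, we need an adversary that eliminates one run per level.

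**Lemma 15.** Let $b:[0,\infty)\to(0,\infty)$ satisfy $b(U)\ge U$. Put $\lambda=48N^2$, $V_0=0$ and $V_{i+1}=\lambda b(V_i)$. For $i\ge1$, put $\mu_i=b(V_i)/V_i$. If $4\sum_{i=1}^N\mu_i\le T$, then no list of $N$ deterministic runs attains $b$.

*Proof.* Let $\Lambda_i=1/b(V_i)=\lambda/V_{i+1}$. Then $V_{i+1}\ge48V_i$ and $\Lambda_{i-1}\ge48\Lambda_i$.

Initially all runs are *live*. The adversary passes through stages $i=N,N-1,\dots,0$. In each round of stage $i\ge1$, it computes the runs' next points and acts as follows.

- If some live run has $|w_t|\ge V_i/(8N)$, it presents the jump loss $\Lambda_{i-1}|w|$, declares one such run *dead*, and moves to stage $i-1$.
- Otherwise, it presents the calm loss $\Lambda_i(|w-V_i|-V_i)$.

It stops on reaching stage $0$, or once some stage $i$ has had $\lceil3\mu_i\rceil$ calm rounds. All later losses are zero. Stage $i$ takes at most $\lceil3\mu_i\rceil\le4\mu_i$ rounds, so the construction fits in $T$ rounds.

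Here let gain mean negative loss. A calm round of stage $i$ gains at most $\Lambda_i\min\{V_i,|w_t|\}$, and $\Lambda_iV_i=1/\mu_i$. Jumps have nonpositive gain. Hence every run gains at most $4N$ over all calm rounds, and a run that stays live gains at most $4N/(8N)=\frac12$.

A dead run lost at least $\Lambda_{i-1}V_i/(8N)=6N$ in the round in which it died. Its total gain is therefore at most $-2$.

If stage $0$ is reached, all $N$ runs are dead. Each has $R_T(0)\ge2>1=L_{\max}b(0)$.

If the adversary stops in stage $i\ge1$, then $L_{\max}=\Lambda_i$. The point $V_i$ gains at least $3$ in that stage and a nonnegative amount in earlier calm rounds. It loses at most $\frac{48}{47}\Lambda_iV_i\le\frac{48}{47}$ in the jumps. Every run therefore has
$$R_T(V_i)\ge3-\tfrac{48}{47}-\tfrac12>1=L_{\max}b(V_i).\qquad∎$$

**Proof of Theorem 3.** Apply Lemma 15 to $b(U)=T^\delta((1+U)\sqrt T+U^p)$. As $T\to\infty$, we have $V_j=\Theta(T^{y_j})$, where
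$$y_1=\tfrac12+\delta,\qquad y_{j+1}=y_j+\delta+\max\{\tfrac12,(p-1)y_j\}.$$
Moreover, $\mu_j=\Theta\big(T^{\delta+\max\{1/2,(p-1)y_j\}}\big)$.

At $\delta=0$ we have $y_j=x_j$, and $(p-1)x_j<1$ for all $j\le N$ because $p<p_N$. By continuity, some $\delta>0$ gives $\mu_j=o(T)$ for all $j\le N$. Lemma 15 then applies for all large $T$. ∎

## Appendix B. Proof of Lemma 5

By convexity, it suffices to bound $\sum_{t>\tau}g_t\cdot(w_t-u)$. Write $u=U\hat u$ with $\|\hat u\|=1$. Divide the rounds into epochs, each ending with a reset, except possibly the last.

Fix an epoch with scale $L>0$. Let $(z_t,v_t)$ be the state used in round $t$, and let $\bar z$ be the value of $z$ after the epoch's non-reset rounds. In such a round, put $\alpha_t=g_t\cdot v_t/(4rL)$, so that $|\alpha_t|\le1/(2r)\le\frac12$. Then
$$g_t\cdot(w_t-u)=4rL\,\alpha_t(z_t-U)+U\,g_t\cdot(v_t-\hat u).$$

The function $\Delta(U,\cdot)$ increases on $[U,\infty)$, so capping at $D\ge U$ cannot increase it. Since $-\log(1-\alpha)\le\alpha+\alpha^2$ for $|\alpha|\le\frac12$,
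$$\Delta(U,z_{t+1})-\Delta(U,z_t)\le-U\log(1-\alpha_t)-\alpha_tz_t\le-\alpha_t(z_t-U)+\frac U{4r^2}.$$

For the direction, let $\eta=1/(2L\sqrt T)$. Projection is nonexpansive, so
$$g_t\cdot(v_t-\hat u)\le\frac{\|v_t-\hat u\|^2-\|v_{t+1}-\hat u\|^2}{2\eta}+2\eta L^2.$$

Summing both inequalities, the non-reset rounds of the epoch contribute at most
$$4rL\big(\Delta(U,z_0)-\Delta(U,\bar z)\big)+UL\Big(\frac Tr+2\sqrt T\Big). \tag{5}$$
This also holds when $L=0$, because those rounds then have $g_t=0$.

The scale more than doubles at each reset and never exceeds $L_{\max}$. Hence the epoch scales sum to at most $2L_{\max}$, and so do the norms of the reset subgradients.

A reset round contributes at most $\|g_t\|(\bar z+U)\le2D\|g_t\|$. Dropping the negative term in (5) and summing over epochs gives the lemma with $P=4D$.

Now suppose that the warm-up ends with $L\ge L_{\max}/(2r)$. Then $\|g_t\|\le2rL$ in every later round. The function $\Delta(U,z)-z/2$ is at least $-U\log2$ for all $z>0$, so $\bar z\le2\Delta(U,\bar z)+2U$. A reset round therefore contributes at most
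$$\|g_t\|(\bar z+U)\le4rL\,\Delta(U,\bar z)+3U\|g_t\|.$$
The first term cancels the negative term in (5). The second sums to at most $6UL_{\max}$, which gives $P=6U$. ∎

## Appendix C. Proofs for Section 6

**Proof of Proposition 11.** Choose $D$ with $m(D)\ge T$. One run always plays $0$. The other is adaptive gradient descent on the ball of radius $D$, whose regret against that ball is at most
$$2^{3/2}D\Big(\sum_t\|g_t\|^2\Big)^{1/2}\le3DL_{\max}\sqrt T$$
(see the appendix of Cutkosky, 2019).

Let $S=\|\sum_tg_t\|$ and $U=\|u\|$. The first run has regret at most $US$. For $U>D$, this is at most $L_{\max}UT\le L_{\max}b(U)$.

For $U\le D$, the second run has regret at most $US-D(S-3L_{\max}\sqrt T)$. Use the first run if $S\le3L_{\max}\sqrt T$ and the second otherwise. In both cases the regret is at most $3UL_{\max}\sqrt T$, and (2) completes the proof. ∎

**Proof of Proposition 12.** One run always plays $0$. The other is $\mathrm{Bet}(\tau,\sqrt T,1/\sqrt T,\infty)$ with $\tau=\min\{T,\lceil\sqrt T\log(1/\delta)\rceil\}$. Call a loss *steep* if its subgradient at $0$ has norm at least $L_{\max}/(2\sqrt T)$.

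If at most $\sqrt T$ losses are steep, the first run has regret at most $\frac32UL_{\max}\sqrt T$.

Otherwise, the warm-up contains a steep loss with probability at least $1-\delta$, and Lemma 5 applies with $P=6U$. The warm-up costs at most $\tau UL_{\max}$, and $\Delta(U,T^{-1/2})\le U\log(1+U\sqrt T)+T^{-1/2}$. This gives the stated bound.

The negative statement follows the two-instance argument of Carmon and Hinder (2024). Let $U=T^2$. Instance A consists of $T$ copies of $|w-U|-U$. Instance B replaces one copy by $4T|w|$. Let $\pi_A$ and $\pi_B$ be a run's success probabilities on them.

For large $T$, success on A requires $R_T(U)\le TU/4$, and hence $w_t\ge U/2$ in at least half the rounds. On B, the run plays as on A up to and including the round of the special loss, whose position is uniform.

So, with probability at least $\pi_A/2$, the run has $R_T(0)\ge2TU-TU=T^3$ on B, while $L_{\max}=4T$. Thus $\pi_B\le1-\pi_A/2$, which gives $\min\{\pi_A,\pi_B\}\le2/3$. ∎

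**Proof of Theorem 13.**

*Upper bound.* We use the coin-betting algorithm of Orabona and Pál (2016). When subgradient norms are at most $H$, its regret at every time $t\le T$ is at most
$$H\Big(1+U\sqrt{t\log(1+24t^2U^2)}\Big)\le2Hb(U).$$

Split time into blocks of length $M=\lceil\sqrt{T\log T}\rceil$, and give one bit per block. The learner keeps a scale $L$, initially $0$. It runs coin betting with $H=2L$, or plays $0$ while $L=0$.

A block is *flagged* if continuing in this way would encounter a subgradient of norm above $2L$ in that block. The flags are computed in order by simulating the learner. In a flagged block the learner plays $0$. At the end of the block, it replaces $L$ by the larger of $2L$ and the largest norm seen in the block, and restarts coin betting.

The positive values of $L$ at least double each time. Those adopted by time $t$ are at most $L_t$, so they sum to at most $2L_t$. By (2), $UM\le4b(U)$. The regret at time $t$ therefore has three parts:

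- The coin-betting periods contribute at most $8L_tb(U)$.
- Each completed flagged block contributes at most $UM$ times the new scale, for a total of at most $8L_tb(U)$.
- An unfinished flagged block contributes at most $4L_tb(U)$.

Hence $\lceil T/M\rceil$ bits suffice.

*Lower bound.* Put $U=5K$, $\beta=Kb(U)/U$, $\mu=4\beta+10$ and $\Lambda_j=T^{3j}$. Generate jumps and levels as in Lemma 14, with no stopping or conditioning. At level $j$, the calm loss is $\Lambda_j(|w-U|-U)$ and the jump loss is $\Lambda_j|w|$. Now call a round exposed if $|w_t|\ge U/2$.

An exposed jump to level $j$ gives
$$R_t(0)\ge\Lambda_jU/2-T\Lambda_{j-1}U>K\Lambda_j,$$
which violates the guarantee.

Calm rounds contribute nonnegative regret against $U$, and the jumps up to level $j$ contribute at least $-2\Lambda_jU$. After $a$ unexposed calm rounds at level $j$, we thus have $R_t(U)\ge\Lambda_jU(a/2-2)$. The guarantee forces $a\le2\beta+4$.

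For a run to succeed, the jump that ends each level must therefore fall in one of the first $2\beta+5$ unexposed rounds after that level is entered. Given the history, this has probability at most $(2\beta+5)/\mu=\frac12$.

By Chernoff's bound, there are at least $T/(2\mu)$ jumps except with probability $e^{-T/(8\mu)}$. Any one run thus succeeds with probability at most
$$2^{-T/(2\mu)}+e^{-T/(8\mu)}\le2e^{-T/(8\mu)}.$$
A list that always succeeds needs at least $\frac12e^{T/(8\mu)}$ runs. Since $\mu=O(\sqrt{T\log T})$, this is $\Omega(\sqrt{T/\log T})$ bits. ∎
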